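# Emergence of activation sparsity in shallow ReLU networks without noise or regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a trained ReLU network, a typical input often activates only a small fraction of the neurons, even when inputs and labels are pure noise. This has been conjectured to be an effect of the training dynamics, but existing arguments either stop at initialisation or rely on noise or flatness. This article proves the conjecture for one-hidden layer networks trained by plain gradient flow. With many outputs, for any inputs of large effective dimension and any labels, the fraction of active neurons falls from one half to nearly zero in an initial phase. When the output bias is kept optimal, it follows an explicit curve that does not depend on the data. We then describe the whole trajectory in two settings, unpredictable labels and classification of orthogonal inputs. In both, the loss tends to its infimum and we compute the limiting sparsity.

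## 1 Introduction

At a random initialisation, each input activates about half of the neurons of a ReLU layer. After training, Li et al. (2023) measured about 3% in the feed-forward blocks of T5 and 6% in those of a vision Transformer, although nothing in the objective rewards zero activations. This *lazy neuron phenomenon* is used to accelerate inference (Mirzadeh et al., 2024) and serves as an assumption in learning theory (Awasthi et al., 2024). Its origin is much less understood. We address the basic form of the question: does deterministic, unregularised training make activations sparse, without any help from the structure of the data?

**Sparsity as an effect of the dynamics.** Li et al. (2023) observed that sparsity still appears with random labels, with random inputs, and with an infinite stream of random data that cannot be fitted. They conjectured that the training dynamics is responsible. In support, they proved that at initialisation the loss has a positive expected derivative with respect to each positive activation. This identifies a self-interaction of the neurons, which is also the driving term of our first two theorems. However, a sign at time zero does not show that any activation reaches zero. The network could shrink its weights instead, and the independence used in the computation is lost as soon as training starts.

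**Explanations based on noise and flatness.** Later works attribute sparsity to input noise, which makes the biases negative (Bricken et al., 2023), to stochastic gradients with large steps (Andriushchenko et al., 2023a), to sharpness-aware updates (Andriushchenko et al., 2023b), or to flat minima (Peng et al., 2026). Arnekvist et al. (2020) link dying neurons to small targets and momentum. Our results require none of these ingredients.

**Activation patterns under gradient flow.** In the kernel regime, almost no activation changes, so that half of the neurons remain active (Jacot et al., 2018; Du et al., 2019). At small initialisation, the neurons first evolve independently of each other (Maennel et al., 2018). They become class-selective when inputs are positively correlated within classes and negatively across them (Phuong and Lampert, 2021; Min et al., 2025), but the data then carry the structure. For orthogonal inputs and a scalar output, the dynamics is known in detail (Boursier et al., 2022; Dana et al., 2025; Town et al., 2026). There, a neuron only loses the inputs whose label has the wrong sign. We show that a large number of outputs changes this picture.

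### 1.1 Main contributions

- We prove that gradient flow drives the fraction of active neurons to nearly zero, for arbitrary labels and arbitrary inputs of large effective dimension. The width can be a fixed multiple of the output dimension, as in a Transformer block. To our knowledge, this is the first proof that sparsity emerges under noiseless training on unstructured data.
- With an optimal output bias, we determine the exact law of this decay. It is universal and asymptotic to the inverse of the rescaled time.
- We show that sparsity is permanent in two settings. With $K$ outputs and unpredictable labels, the limiting fraction is doubly exponentially small in $K$. For the classification of orthogonal inputs into $K$ balanced classes, it is $1/(2K)$.

### 1.2 Notations

The symbols $\mathbb E,\mathbb P,\operatorname{Var},\operatorname{Cov}$ refer to the data, and $\mathbf E$ to Gaussian variables, including the initialisation. For random vectors, $\operatorname{Cov}(U,H)=\mathbb E\langle U-\mathbb EU,H-\mathbb EH\rangle$ and $\operatorname{Var}U=\operatorname{Cov}(U,U)$. We write $\operatorname{avg}$ for the average $\frac1m\sum_{j=1}^m$ over neurons. The variable $Z$ is a standard Gaussian, with density $\varphi$ and distribution function $\Phi$. The ReLU is $\sigma(z)=z^+$. The letter $C$ denotes universal constants. Proofs are in the Appendix.

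## 2 Setup and preliminaries

### 2.1 Network and training loss

**Model.** Let $(x,y)\in\mathbb R^d\times\mathbb R^K$ have an arbitrary law, for instance the empirical law of a dataset of any size. We consider
$$
h_\theta(x)=c+\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad L(\theta)=\frac12\,\mathbb E\|y-h_\theta(x)\|^2 .
$$
Here $\theta=(A,W,b,c)$, and the vectors $a_j\in\mathbb R^K$ are the columns of $A$. The *firing rate* of neuron $j$ and the *activation density* are
$$
\nu_j(\theta)=\mathbb P(\langle w_j,x\rangle+b_j>0),\qquad D(\theta)=\operatorname{avg}\nu_j(\theta).
$$

**Assumption 1.** We have $\|x\|=1$ almost surely, $\mathbb E\|y\|^2\le K$ and $\|\mathbb E\,xx^\top\|_{\rm op}\le 1/r$.

The number $r$ is an effective dimension. One can take $r=n$ for $n$ orthonormal inputs and $r=d$ for the uniform law on the sphere. Nothing is assumed on the relation between $x$ and $y$.

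**Gradient flow.** Write $R=y-h_\theta(x)$ and $\sigma_j=\sigma(\langle w_j,x\rangle+b_j)$. A gradient flow is a locally absolutely continuous curve such that, for almost every $t$,
$$
\dot a_j=\frac{\mathbb E[R\sigma_j]}{\sqrt m},\qquad (\dot w_j,\dot b_j)=\frac{\mathbb E[\langle a_j,R\rangle\, s_j\,(x,1)]}{\sqrt m},\qquad \dot c=\mathbb ER. \tag{1}
$$
Here $s_j=s_j(t,x)\in\partial\sigma(\langle w_j,x\rangle+b_j)$ is a measurable choice of subgradient. Our statements hold for every solution and every such choice.

We also consider the *centred flow*. In it, $(A,W,b)$ follows (1) while $c$ is kept at its optimal value, so that $\mathbb ER=0$. For this flow, $c$ is omitted from norms of parameters.

### 2.2 Preliminary properties and initialisation

The entries of $A^0$ and $W^0$ are independent standard Gaussians, and the biases start at zero.

An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore holds for any choice of $s_j$, and gives $\frac{d}{dt}L(\theta^t)=-\|\dot\theta^t\|^2$. The Cauchy–Schwarz inequality then yields the following.

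**Lemma 1.** *Along both flows, the loss is non-increasing and $\|\theta^t-\theta^0\|^2\le tL(\theta^0)$.*

Three functions of the bias appear throughout:
$$
\psi(b)=\mathbf E\,\sigma(Z+b),\qquad V(b)=\mathbf E\,\sigma(Z+b)^2-\psi(b)^2,\qquad f(b)=\tfrac12V'(b)=\psi(b)(1-\Phi(b)).
$$

## 3 Emergence and permanence of sparsity

### 3.1 Main results

Set $\alpha=m/K$ and $N=\min(K,r)$. Let $\beta$ be the solution of
$$
\beta'(\tau)=-f(\beta(\tau)),\qquad \beta(0)=0 .
$$

**Theorem 1 (arbitrary data).** *There are universal constants $\kappa,C>0$ such that, under Assumption 1 and if $1\le\alpha\le N^\kappa$, the following holds with probability at least $1-C/\ln N$ over the initialisation.*

*(i) Every gradient flow satisfies, for all $2\le\tau\le N^\kappa$,*
$$
D(\theta^{\alpha\tau})\le C\sqrt{\frac{\ln\ln(16\alpha\tau)}{\ln\tau}} .
$$

*(ii) Every centred flow satisfies, for all $0\le\tau\le N^\kappa$,*
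$$
\operatorname{avg}\big|\nu_j(\theta^{\alpha\tau})-\Phi(\beta(\tau))\big|\le N^{-2\kappa}.
$$
*The curve $\Phi(\beta(\tau))$ decreases from $1/2$ and is equivalent to $1/\tau$ at infinity.*

The next two results cover the entire trajectory. The first corresponds to training on an infinite stream of randomly labelled data. Define $b_j^*<0$ by
$$
\int_{b_j^*}^0\frac{V(b)}{f(b)}\,db=\frac{\|a_j^0\|^2}{2}. \tag{2}
$$

**Theorem 2 (unpredictable labels).** *Fix $K,m\ge1$ and $\varepsilon>0$. Suppose that Assumption 1 holds and that $\mathbb E[y\mid x]$ is constant. With probability tending to one as $r\to\infty$, every centred flow converges to a global minimiser of $L$, and $|\nu_j(\theta^t)-\Phi(b_j^*)|\le\varepsilon$ for all $j$ and all large $t$.*

Since $V(b)/f(b)\sim2/|b|$ at $-\infty$, equation (2) has a unique solution, and $\ln|b_j^*|\sim K/4$ in probability for large $K$. The limiting firing rate is thus $\exp(-e^{(1/2+o(1))K})$.

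The last result concerns a network that memorises its labels. It uses the cross-entropy loss and the mean-field scaling, without biases. For orthonormal inputs $x_1,\dots,x_n$ with labels $y_k\in\{1,\dots,K\}$, let
$$
h_\theta(x)=\frac1m\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad \pi_k=\operatorname{softmax}h_\theta(x_k),\qquad L(\theta)=-\frac1n\sum_{k=1}^n\ln\pi_{k,y_k}.
$$
We initialise independently $a_j^0\sim\mathcal N(0,I_K)$ and $w_j^0\sim\mathcal N(0,I_d/d)$. With $z_{jk}=\langle w_j,x_k\rangle$ and $\Lambda_k=\mathsf e_{y_k}-\pi_k$, where $(\mathsf e_\ell)$ is the canonical basis, the gradient flow reads
$$
\dot a_j=\frac1{mn}\sum_k z_{jk}^+\Lambda_k,\qquad \dot z_{jk}=\frac1{mn}\langle a_j,\Lambda_k\rangle\,\mathbb 1_{z_{jk}>0}. \tag{3}
$$
On orthogonal inputs, a negative pre-activation never moves (Boursier et al., 2022). As in Dana et al. (2025), we take the solution in which a pre-activation that reaches zero stays there. It is unique, since it solves a smooth equation between at most $mn$ deactivation times.

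**Theorem 3 (memorised labels).** *Fix $K\ge2$ and let $n\to\infty$. Assume that $d/(n\ln n)\to\infty$, that $m\ge3K\ln n$, and that every class proportion tends to $1/K$. With probability tending to one, the flow (3) drives the loss to zero. The density is non-increasing in time, and*
$$
\lim_{t\to\infty}D(\theta^t)\ \longrightarrow\ \frac1{2K}\qquad\text{in probability.}
$$

Uniformly random labels satisfy the condition on the proportions.

**Sketch of proof.** At initialisation, the network of Section 2 computes a random function whose variance is a cost in the loss. With many outputs and many input directions, the contributions of different neurons to this function are nearly orthogonal. They cannot cancel each other unless the weights travel far, which Lemma 1 forbids in the initial phase. Each neuron must then reduce its own variance, and lowering its bias is the fastest way to do so. We prove this decoupling uniformly over a ball of parameters, which avoids any independence argument along the trajectory.

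For Theorem 2, the decoupled system has a conserved quantity, and a local Polyak–Łojasiewicz inequality controls the end of training. In Theorem 3, the initial output is small and the mechanism is different: the softmax makes the classes compete inside each neuron, until only one is left.

### 3.2 Discussion

**Universality.** The curve in Theorem 1(ii) is the same for true and random labels, and for finite and infinite datasets. This agrees with the control experiments of Li et al. (2023).

**Sparse neurons are not dead neurons.** The error $N^{-2\kappa}$ is much smaller than $\Phi(\beta(\tau))$ on the whole time window. Hence, along the centred flow, almost all neurons keep firing, at nearly the same small rate.

**Role of the sizes.** Some upper bound on the width is needed in Theorem 1. Indeed, for a fixed dataset and $m\to\infty$, the network enters the kernel regime and the density stays near $1/2$. Theorems 2 and 3 quantify the role of the number of outputs: the effect is mild for small $K$ and arbitrarily strong for large $K$.

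**Limitations.** We treat one hidden layer and continuous time, and make no claim on deep Transformers or adaptive optimisers. Theorem 1 describes an initial phase of polynomial length. For general data, we do not prove that sparsity survives the later fitting of the labels. Permanence is proved only under the stronger assumptions of Theorems 2 and 3, which are asymptotic. The exponent $\kappa$ is small, and the logarithmic rate in Theorem 1(i) is probably not sharp.

## 4 Fine dynamics description

### 4.1 Decoupling and descent of the biases

Given $Q\ge\alpha\ge 1$, we call a quantity *negligible* if its absolute value is at most $CQ^CN^{-\gamma}$, for universal constants $C,\gamma>0$. We denote such quantities by $\mathrm{negl}$. They are stable under sums, products, square roots and multiplication by powers of $Q$. Define
$$
e_j=\frac{\alpha}{\sqrt m}\operatorname{Cov}(\langle a_j,R\rangle,s_j)+f(b_j).
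$$

**Lemma 2 (decoupling).** *With probability at least $1-C/\ln N$, the following quantities are negligible, uniformly over all subgradient choices and all $\theta$ with $\|A-A^0\|_F^2+\|W-W^0\|_F^2+\|b\|^2\le Qm$:*

*(a) $\operatorname{avg}\,(1+|b_j|)^2(\mathbb Es_j-\Phi(b_j))^2$ and $\operatorname{avg}\,(\mathbb E\sigma_j-\psi(b_j))^2$;*

*(b) $(\operatorname{Var}R-\operatorname{Var}y)/K-\operatorname{avg}V(b_j)$;*

*(c) $\operatorname{avg}\,(1+|b_j|)\,|e_j|$.*

Let $\bar R=\mathbb ER$, and let primes denote derivatives in the time $\tau=t/\alpha$. Equation (1) gives exactly
$$
b_j'=-f(b_j)+e_j+\frac{\alpha}{\sqrt m}\langle a_j,\bar R\rangle\,\mathbb Es_j . \tag{4}
$$
The last term vanishes for the centred flow. For the plain flow it can be as large as the first one, and it pushes some biases upwards. We handle it with a Lyapunov function in which it combines with the motion of $c$ into a negative square.

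**Lemma 3 (descent).** *In the setting of Theorem 1(i), for each $\tau\in[2,N^\kappa]$ there is a rescaled time in $[0,\tau]$ at which*
$$
\operatorname{avg}V(b_j)+\frac{\|\bar R\|^2}{K}\le C\,\frac{\ln\ln(16\alpha\tau)}{\ln\tau}.
$$

### 4.2 Competition between classes

In the setting of Theorem 3, the outputs stay close to zero during a first phase. The active pre-activations of a neuron on class $\ell$ then share a common rescaled value $\xi_\ell$. With $\omega^2=1/(2K)$, it approximately solves
$$
\xi_\ell''=\omega^2\Big(\xi_\ell^+-\frac1K\sum_{i=1}^K\xi_i^+\Big),\qquad \xi(0)=0,\quad \xi'(0)=a. \tag{5}
$$
The subtracted mean comes from the softmax. It slows down the common growth of the active classes, but not the growth of their differences.

**Lemma 4 (a single class survives).** *Suppose that $a$ has zero sum and a unique largest coordinate $\ell^*$. Then $\xi_{\ell^*}'\ge a_{\ell^*}>0$ at all times. For every $\ell\neq\ell^*$, both $\xi_\ell$ and $\xi_\ell'$ tend to $-\infty$.*

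Once a neuron is active on one class only and its output weights favour that class, its activation pattern never changes again.

## 5 Conclusion and perspectives

Gradient flow alone makes the activations of a shallow ReLU network with many outputs sparse. Neither noise, nor regularisation, nor structure in the data is needed. Two natural next steps are to follow the density while informative labels are fitted on general inputs, and to extend the decoupling lemma to the inner layers of deep networks.

# Appendix

## A Proofs for the square loss

By enlarging $C$, we may assume in Sections A.2 to A.4 that $N$ exceeds a universal constant.

### A.1 Gaussian facts

We use three classical results. The first follows from the Hermite expansion, and the other two can be found in Vershynin (2018).

- If $Z,Z'$ are jointly Gaussian and standard with correlation $\rho$, and $\mathbf EF(Z)=0$, then $|\mathbf EF(Z)F(Z')|\le|\rho|\,\mathbf EF(Z)^2$.
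- (Hanson–Wright) For a standard Gaussian vector $X$ and a matrix $B$, we have $|X^\top BX-\operatorname{tr}B|\le C(\sqrt u\|B\|_F+u\|B\|_{\rm op})$ with probability at least $1-2e^{-u}$.
- If $K\le m$, then $\|A^0\|_{\rm op}\le3\sqrt m$ with probability at least $1-2e^{-m/C}$.

We also need some properties of $\psi=b\Phi+\varphi$, $V$ and $f$.

**(F1)** We have $\Phi^2\le V\le1$, because $\mathbf E[Z\sigma(Z+b)]=\Phi(b)$ and $\sigma$ is 1-Lipschitz. The functions $V$ and $f$ are Lipschitz, and $(1+|b|)f(b)$ is bounded.

**(F2)** The function $\psi=\int_{-\infty}^{\,\cdot}\Phi$ is log-concave, as a primitive of a log-concave function. Thus $\psi\varphi\le\Phi^2$, and $f'=\Phi(1-\Phi)-\psi\varphi\ge0$ on $(-\infty,0]$. Since $f'(0)=\frac14-\frac1{2\pi}>0$, the function $f$ is non-decreasing on $(-\infty,c_0]$ for some $c_0>0$.

**(F3)** For $b<0$ we have $\psi/\Phi\le\min(1,1/|b|)$. The first bound holds because $\psi/\Phi$ is increasing, and the second follows by integrating $\Phi(s)\le\varphi(s)/|s|$. Hence $V(b)\le2\int_{-\infty}^b\psi\le2\psi(b)$ for $b\le0$. For $b\ge0$ we have $\psi/\Phi\le1+b$.

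**(F4)** At $-\infty$, we have $\Phi\sim\varphi/|b|$, $\psi\sim\varphi/b^2$ and $V\sim2\varphi/|b|^3$.

### A.2 Estimates at initialisation

Let $z_j=\langle w_j^0,x\rangle$ and $M=\lfloor N^{1/100}\rfloor$. Let $\mathcal B$ be the grid of step $1/M$ in $[-M,M]$. Let $\mathcal F$ be the family of functions $z\mapsto\mathbb 1_{z+b>0}$ and $z\mapsto\sigma(z+b)$ with $b\in\mathcal B$, so that $|\mathcal F|\le6M^2$. Define
$$
\delta_j=\max_{F\in\mathcal F,\ q\in\{1,2\}}|\mathbb EF(z_j)^q-\mathbf EF(Z)^q|,\qquad
\Xi^2=\sum_{i,j}\max_{F,F'\in\mathcal F}\operatorname{Cov}(F(z_i),F'(z_j))^2 .
$$

**Lemma 5.** *With probability at least $1-C/\ln N$, the following properties hold.*

*(i) $\operatorname{avg}\delta_j^2\le N^{-2/5}$, $\ \Xi\le mN^{-2/5}$, $\ \operatorname{avg}\mathbb Ez_j^4\le\ln N$ and $\|A^0\|_{\rm op}\le3\sqrt m$.*

*(ii) For all $F_j,F'_j\in\pm\mathcal F$, the vectors $U=m^{-1/2}\sum_ja_j^0F_j(z_j)$ and $H=m^{-1/2}\sum_ja_j^0F'_j(z_j)$ satisfy*
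$$
\frac{\operatorname{Cov}(U,H)}{K}=\operatorname{avg}\operatorname{Cov}(F_j(z_j),F'_j(z_j))+\mathrm{negl},\qquad \frac{\operatorname{Cov}(U,y)}K=\mathrm{negl}.
$$

*(iii) If $\alpha\le N^\kappa$ with $\kappa$ small enough, then $L(\theta^0)\le3K$.*

*Proof.* **First point.** For an independent copy $x'$ of $x$, Assumption 1 gives $\mathbb E\langle x,x'\rangle^2=\operatorname{tr}[(\mathbb E\,xx^\top)^2]\le1/r$. Suppose that $F$ and $F'$ have zero Gaussian mean. Writing a squared expectation as an expectation over $(x,x')$, the first Gaussian fact yields, for $i\ne j$,
$$
\mathbf E\big(\mathbb EF(z_j)\big)^2\le\frac{\mathbf EF(Z)^2}{\sqrt r},\qquad
\mathbf E\big(\mathbb E[F(z_i)F'(z_j)]\big)^2\le\frac{\mathbf EF(Z)^2\,\mathbf EF'(Z)^2}{r}.
$$
Functions in $\mathcal F$ have Gaussian variance at most $1$, and their squares have variance at most $CM^2$. Centring them and bounding maxima by sums, we get, for $i\neq j$,
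$$
\mathbf E\delta_j^2\le \frac{CM^4}{\sqrt r},\qquad \mathbf E\max_{F,F'\in\mathcal F}\operatorname{Cov}(F(z_i),F'(z_j))^2\le \frac{CM^4}{r}. \tag{6}
$$
Each diagonal term of $\Xi^2$ is at most $(1+\mathbb Ez_j^2)^2$. As $m\ge N$ and $r\ge N$, it follows that $\mathbf E\Xi^2\le CM^4m^2/N$. Moreover $\mathbf E\,\mathbb Ez_j^4=3$. Markov's inequality and the bound on $\|A^0\|_{\rm op}$ prove (i).

**Second point.** Condition on $W^0$, fix the functions, and take $u=m\ln N$. The matrix $B$ with entries $\operatorname{Cov}(F_i(z_i),F'_j(z_j))$ satisfies $\|B\|_{\rm op}\le\|B\|_F\le\Xi$. The quantity $\operatorname{Cov}(U,H)$ is a quadratic form in the entries of $A^0$, with matrix $I_K\otimes B/m$. Outside an event of probability $2e^{-u}$,
$$
\Big|\operatorname{Cov}(U,H)-\frac Km\operatorname{tr}B\Big|\le \frac{C(\sqrt{Ku}+u)\,\Xi}{m}\le CK\alpha N^{-2/5}\ln N.
$$
Next, $\operatorname{Cov}(U,y)$ is a centred Gaussian with variance $\frac1m\sum_{\ell,j}\operatorname{Cov}(F_j(z_j),y_\ell)^2$. This is at most $K\Xi/m$, because the covariance matrix of $(F_j(z_j))_j$ has operator norm at most $\Xi$. Outside an event of probability $2e^{-u}$,
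$$
|\operatorname{Cov}(U,y)|\le K(2\alpha N^{-2/5}\ln N)^{1/2}.
$$
There are at most $(12M^2)^{2m}\le N^{m/2}$ choices of functions, and a union bound concludes.

**Third point.** Given $W^0$, the vector $\mathbb Eh_{\theta^0}$ has independent centred Gaussian coordinates of variance $\operatorname{avg}(\mathbb Ez_j^+)^2$, which is at most $1/2$ by (i). Hence $\|\mathbb Eh_{\theta^0}\|^2\le K$ with probability at least $1-C/K$. By (i) and (ii), $\operatorname{Var}h_{\theta^0}=K(V(0)+\mathrm{negl})\le K$. Therefore $L(\theta^0)\le\mathbb E\|y\|^2+\mathbb E\|h_{\theta^0}\|^2\le3K$. Optimising $c$ can only decrease this value. ∎

### A.3 Proof of Lemma 2

We work on the event of Lemma 5. Write $p_j=\langle w_j,x\rangle=z_j+u_j$. Then
$$
\operatorname{avg}\mathbb Eu_j^2\le Q/r,\qquad \|A\|_{\rm op}\le4\sqrt{Qm}.
$$
For $T\ge1$, the set $J_T=\{j:|b_j|>T\}$ has at most $Qm/T^2$ elements. By the Cauchy–Schwarz inequality and Lemma 5(i),
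$$
\frac1m\sum_{j\in J_T}\big(1+\mathbb Ez_j^2+\mathbb Ep_j^2\big)\le C\Big(\frac QN+\frac Q{T^2}+\frac{\sqrt{Q\ln N}}T\Big). \tag{7}
$$
This is negligible whenever $T$ is of the order of a fixed positive power of $N$.

**First step: rounding.** Let $\hat b_j$ be a point of $\mathcal B$ closest to $b_j$. Set $\hat s_j=\mathbb 1_{z_j+\hat b_j>0}$ and $\hat\sigma_j=\sigma(z_j+\hat b_j)$.

If $j\notin J_{M-1}$, then $s_j=\hat s_j$ unless $|u_j|\ge1/M$ or $z_j+\hat b_j\in(-2/M,2/M]$. The indicator of the latter event is a difference of two functions of $\mathcal F$. Hence
$$
\mathbb E|s_j-\hat s_j|\le M^2\,\mathbb Eu_j^2+\frac2M+2\delta_j,\qquad |\sigma_j-\hat\sigma_j|\le|u_j|+\frac1M. \tag{8}
$$
If $j\in J_{M-1}$, we use $|s_j-\hat s_j|\le1$ and $\operatorname{Var}(\sigma_j-\hat\sigma_j)\le2\mathbb Ep_j^2+2\mathbb Ez_j^2$. Together with (7), this gives
$$
\operatorname{avg}\mathbb E|s_j-\hat s_j|=\mathrm{negl},\qquad \operatorname{avg}\operatorname{Var}(\sigma_j-\hat\sigma_j)=\mathrm{negl}. \tag{9}
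$$
By the definition of $\delta_j$, we also have
$$
\operatorname{Cov}(\hat s_j,\hat\sigma_j)=(1-\mathbb E\hat s_j)\,\mathbb E\hat\sigma_j=f(\hat b_j)+O(M\delta_j),\qquad \operatorname{Var}\hat\sigma_j=V(\hat b_j)+O(M\delta_j+\delta_j^2). \tag{10}
$$

**Second step: proof of (a).** For $j\notin J_{M-1}$,
$$
|\mathbb Es_j-\Phi(b_j)|\le\mathbb E|s_j-\hat s_j|+\delta_j+\frac1M,\qquad |\mathbb E\sigma_j-\psi(b_j)|\le\mathbb E|u_j|+\delta_j+\frac2M.
$$
For every $j$, we have $|\sigma_j-b_j^+|\le|p_j|$, and $s_j=\mathbb 1_{b_j>0}$ unless $|p_j|\ge|b_j|$. The same holds with $Z$ in place of $p_j$. By Markov's inequality,
$$
(1+|b_j|)\,|\mathbb Es_j-\Phi(b_j)|+|\mathbb E\sigma_j-\psi(b_j)|\le C(1+\mathbb E|p_j|). \tag{11}
$$
With (7) and (9), this proves (a) without the weights $(1+|b_j|)^2$.

To restore the weights, choose for $T$ a power of $N$ so small that $T^2$ times the unweighted bound is still negligible. This handles $j\notin J_T$, while (7) and (11) handle $j\in J_T$.

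**Third step: proof of (b) and (c).** For signs $\epsilon_j\in\{\pm1\}$, let
$$
U=\frac1{\sqrt m}\sum_j\epsilon_ja_js_j,\qquad \hat U=\frac1{\sqrt m}\sum_j\epsilon_ja_j^0\hat s_j,\qquad \hat H=\frac1{\sqrt m}\sum_ja_j^0\hat\sigma_j .
$$
The covariance matrix of $(\hat\sigma_j)_j$ has operator norm at most $\Xi$. Therefore, by (9),
$$
\operatorname{Var}(h_\theta-\hat H)\le\frac{2\|A\|_{\rm op}^2}{m}\sum_j\operatorname{Var}(\sigma_j-\hat\sigma_j)+\frac{2\,\Xi}m\|A-A^0\|_F^2=K\cdot\mathrm{negl}.
$$
The same computation gives $\operatorname{Var}(U-\hat U)=K\cdot\mathrm{negl}$. By Lemma 5(ii) and (10), the variances of $\hat U$ and $\hat H$ are at most $K(1+\mathrm{negl})$.

We may thus replace $U$ and $h_\theta$ by $\hat U$ and $\hat H$ in the covariances below, at a cost $K\cdot\mathrm{negl}$. Lemma 5(ii) and (10) then give
$$
\frac{\operatorname{Var}h_\theta-2\operatorname{Cov}(h_\theta,y)}K=\operatorname{avg}V(\hat b_j)+\mathrm{negl},\qquad
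\frac{\operatorname{Cov}(U,R)}K=-\operatorname{avg}\epsilon_jf(\hat b_j)+\mathrm{negl}.
$$
By (F1) and (7), replacing $\hat b_j$ by $b_j$ has a negligible cost. The first identity is then (b).

The left side of the second identity equals $\operatorname{avg}\epsilon_j(e_j-f(b_j))$. Taking for $\epsilon_j$ the sign of $e_j$ shows that $\operatorname{avg}|e_j|$ is negligible.

To restore the weights, we split again at a small power $T$ of $N$. For $j\in J_T$ we have $\operatorname{Var}s_j\le\mathbb Ep_j^2/b_j^2$, so that
$$
(1+|b_j|)\,|e_j|\le C+\frac{2\alpha}{\sqrt m}\big(\operatorname{Var}\langle a_j,R\rangle\cdot\mathbb Ep_j^2\big)^{1/2}.
$$
By (b), $\sum_j\operatorname{Var}\langle a_j,R\rangle\le\|A\|_{\rm op}^2\operatorname{Var}R\le16QmK(2+\mathrm{negl})$. The Cauchy–Schwarz inequality and (7) complete the proof of (c). ∎

### A.4 Proofs of Lemma 3 and Theorem 1

Fix a horizon $\tau\le N^\kappa$ and set $Q=16\alpha\max(1,\tau)$. By Lemmas 1 and 5(iii), up to this horizon we have
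$$
\|\theta-\theta^0\|^2\le3m\tau\le Qm,\qquad \|\bar R\|^2\le6K.
$$
Lemma 2 therefore applies along the trajectory. We choose $\kappa$ so small that the finitely many negligible bounds used below are at most $N^{-2\kappa}$ whenever $Q\le16N^{2\kappa}$.

*Proof of Lemma 3.* The claim is trivial when $\tau$ is bounded by a universal constant, so we assume that $\tau$ is large. Define
$$
g(b)=\frac{(\psi(b)-Q^{-2})^+}{\Phi(b)},\qquad G(b)=\int_{-\infty}^bg,\qquad \mathcal V=\operatorname{avg}G(b_j)+\frac{\|c-\mathbb Ey\|^2}{2m}.
$$
Since $\psi\le\varphi$ on $(-\infty,0]$, the function $g$ vanishes below $-2\sqrt{\ln Q}$. By (F3), we get $g(b)\le1+|b|$ and $G(0)\le C\ln\ln Q$. For $b\ge0$ we have $g(b)\ge\psi(b)/2\ge b/2$. Hence $G(b)\ge(b^+)^2/4$ for every $b$.

Set $\Delta_j=g(b_j)\,\mathbb Es_j-\mathbb E\sigma_j$. We use (4), the equation $c'=\alpha\bar R$, and the identity $c-\mathbb Ey+m^{-1/2}\sum_ja_j\mathbb E\sigma_j=-\bar R$. They give
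$$
\mathcal V'=-\operatorname{avg}\,g(b_j)f(b_j)-\frac{\|\bar R\|^2}K+\operatorname{avg}\,g(b_j)e_j+\frac{\langle\bar R,A\Delta\rangle}{K\sqrt m}.
$$
The third term is negligible by Lemma 2(c). As $|g\Phi-\psi|\le Q^{-2}$, Lemma 2(a) gives $\|\Delta\|\le\sqrt m\,(Q^{-2}+\mathrm{negl})$. The last term is therefore at most $10Q(Q^{-2}+\mathrm{negl})$.

The integrals of these two terms up to the horizon are thus bounded by a constant. Let $\Gamma=C\ln\ln Q$, with $C$ large enough. Then $0\le\mathcal V\le\Gamma$ throughout $[0,\tau]$, and the integral of $\operatorname{avg}\,g(b_j)f(b_j)+\|\bar R\|^2/K$ is at most $\Gamma$. At some time in $[0,\tau]$, we therefore have
$$
\operatorname{avg}\,(b_j^+)^2\le4\Gamma,\qquad \operatorname{avg}\,g(b_j)f(b_j)+\frac{\|\bar R\|^2}K\le\frac\Gamma\tau . \tag{12}
$$

We now bound $V(b)$ in three cases.

- If $b>\sqrt{\ln\tau}$, then $V(b)\le1\le(b^+)^2/\ln\tau$.
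- If $\psi(b)\le\tau^{-1/8}$, then $b<0$ and $V(b)\le2\tau^{-1/8}$ by (F3).
- Otherwise, $g(b)f(b)\ge\frac12\psi(b)^2\big(1-\Phi(\sqrt{\ln\tau})\big)\ge\tau^{-7/8}/C$, so that $V(b)\le C\tau^{7/8}g(b)f(b)$.

Averaging and using (12), we obtain $\operatorname{avg}V(b_j)\le C\Gamma/\ln\tau$. ∎

*Proof of Theorem 1(i).* By Lemma 2(b),
$$
\frac{2L}{K}=\frac{\operatorname{Var}y}{K}+\operatorname{avg}V(b_j)+\frac{\|\bar R\|^2}K+\mathrm{negl}.
$$
The loss is non-increasing, so the bound of Lemma 3 still holds at time $\tau$, up to a negligible term. We apply Lemma 2(a) with the subgradient $\mathbb 1_{z>0}$, for which $\mathbb Es_j=\nu_j$. With (F1), this gives
$$
D\le\operatorname{avg}\Phi(b_j)+\mathrm{negl}\le\big(\operatorname{avg}V(b_j)\big)^{1/2}+\mathrm{negl}.
$$
The negligible terms are at most $N^{-2\kappa}\le\tau^{-2}$, and the claim follows. ∎

*Proof of Theorem 1(ii).* Here $\bar R=0$, so (4) reads $b_j'=-f(b_j)+e_j$. As long as $|b_j-\beta|<c_0$, both $b_j$ and $\beta$ lie in $(-\infty,c_0]$. Then (F2) gives $|b_j-\beta|'\le|e_j|$ almost everywhere. It follows that
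$$
\min\big(|b_j(\tau)-\beta(\tau)|,\,c_0\big)\le\int_0^\tau|e_j|.
$$
The function $\Phi$ is bounded and Lipschitz, so $\operatorname{avg}|\Phi(b_j)-\Phi(\beta)|$ is negligible by Lemma 2(c). Lemma 2(a) turns this into the stated bound on the firing rates.

Finally, $\beta$ decreases to $-\infty$ because $f>0$. By (F4), the derivative of $1/\Phi(\beta)$ is $\varphi(\beta)f(\beta)/\Phi(\beta)^2$, which tends to $1$. ∎

### A.5 Proof of Theorem 2

Condition on $A^0$. Let $\rho=\|A^0\|_F+\|b^*\|+2$, and let $\mathcal U$ be the ball of radius $\rho$ around $(A^0,W^0,0)$.

**First step: decoupling.** The estimates (6), (8) and (10) hold for any grid size $M\ge2$ and any $K,m$. We use them with $M=\lfloor r^{1/100}\rfloor$. Since $m$ and $\rho$ are fixed, they give, uniformly on $\mathcal U$ and in probability as $r\to\infty$,
$$
\operatorname{Cov}(\sigma_i,\sigma_j)=V(b_j)\mathbb 1_{i=j}+o(1),\quad \operatorname{Cov}(\sigma_i,s_j)=f(b_j)\mathbb 1_{i=j}+o(1),\quad \nu_j=\Phi(b_j)+o(1). \tag{13}
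$$
Let $S$ be the covariance matrix of $(\sigma_j)_j$. The labels are uncorrelated with every function of $x$, so the minimum of $L$ is $L^*=\frac12\operatorname{Var}y$. Along the centred flow,
$$
L-L^*=\frac{\operatorname{tr}(ASA^\top)}{2m},\qquad \dot A=-\frac{AS}m,\qquad \dot b_j=-\frac1m\sum_i\langle a_i,a_j\rangle\operatorname{Cov}(\sigma_i,s_j).
$$
Moreover, $\|\dot w_j\|\le\|a_j\|\big(\mathbb E\|R\|^2/(mr)\big)^{1/2}=o(1)$ on $\mathcal U$.

**Second step: the limit system.** By (13), as long as it stays in $\mathcal U$, the flow solves up to a uniform error $o(1)$ the Lipschitz system
$$
m\dot a_j=-V(b_j)\,a_j,\qquad m\dot b_j=-\|a_j\|^2f(b_j),\qquad \dot w_j=0 .
$$
This system conserves $\frac12\|a_j\|^2+\int_{b_j}^0V/f$. Hence $b_j$ decreases and stays above $b_j^*$. It follows that $a_j$ tends to zero exponentially fast, and then that $b_j\to b_j^*$. This solution remains within distance $\rho-2$ of the initialisation.

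Fix $\eta\in(0,1/2)$. By Grönwall's lemma, there is a time $t_0$ independent of $r$ such that, with probability tending to one, the actual flow is within $\eta$ of $(0,W^0,b^*)$ at time $t_0$.

**Third step: final convergence.** We conclude with a local Polyak–Łojasiewicz argument, as in Chatterjee (2022). Let $\lambda=V(-\rho)/2$. By (13), with probability tending to one, $\lambda I\preceq S\preceq2I$ on $\mathcal U$. There,
$$
-\frac{d}{dt}(L-L^*)=\|\dot\theta\|^2\ge\|\dot\theta\|\,\|\dot A\|_F\ge\|\dot\theta\|\sqrt{2\lambda(L-L^*)/m}.
$$
Integrating, the length travelled after $t_0$ and before leaving $\mathcal U$ is at most
$$
\sqrt{2m\,(L(\theta^{t_0})-L^*)/\lambda}\le\eta\sqrt{2/\lambda}.
$$
For small $\eta$, the flow therefore never leaves $\mathcal U$. It has finite length, and $L-L^*$ decays exponentially. Also, $\|b^t-b^*\|\le\eta(1+\sqrt{2/\lambda})$ for all $t\ge t_0$. The last estimate in (13) gives the claim on the firing rates. Dominated convergence removes the conditioning on $A^0$. ∎

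## B Proofs for the cross-entropy loss

### B.1 Proof of Lemma 4

Say that $\ell^*=1$. For $\ell\ne1$, the difference $\xi_1-\xi_\ell$ starts from zero with a positive derivative. It is convex as long as it is non-negative, so it remains positive. Thus $\xi_1$ is always the largest coordinate. This gives $\xi_1''\ge0$ and $\xi_1'\ge a_1>0$.

Suppose that $\xi_\ell\le0$ and $\xi_\ell'\le0$ at some time. Since $\xi_\ell''\le\omega^2\xi_\ell^+$, both inequalities persist. From then on $\xi_\ell''\le-\omega^2\xi_1/K$, so that $\xi_\ell$ and $\xi_\ell'$ tend to $-\infty$.

The remaining coordinates are positive at all times $s>0$. Call their set $I$, and let $X=\sum_{\ell\in I}\xi_\ell$. For large $s$ we have $X''=\omega^2(1-|I|/K)X$, hence $X(s)=o(e^{\omega s})$.

If $I$ contained some $\ell\ne1$, we would have $(\xi_1-\xi_\ell)''=\omega^2(\xi_1-\xi_\ell)$ at all times. Then
$$
X(s)\ge\xi_1(s)-\xi_\ell(s)=(a_1-a_\ell)\,\frac{\sinh(\omega s)}{\omega},
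$$
which is a contradiction. ∎

### B.2 Proof of Theorem 3

Every $\Lambda_k$ has zero sum. The mean of the coordinates of $a_j$ is thus constant, and it affects neither the softmax nor (3). We subtract it from $a_j$. In the variables $\zeta_{jk}=\sqrt n\,z_{jk}$ and $s=t/(m\sqrt n)$, the flow becomes
$$
a_j'=\frac1n\sum_k\zeta_{jk}^+\Lambda_k,\qquad \zeta_{jk}'=\langle a_j,\Lambda_k\rangle\,\mathbb 1_{\zeta_{jk}>0}. \tag{14}
$$
The variables $\zeta_{jk}^0$ are independent with law $\mathcal N(0,n/d)$. In particular, $\mathbf E\max_k(\zeta_{jk}^0)^2\le Cn\ln n/d\to0$.

**First step: good neurons.** Fix $\delta\in(0,1/10)$. By Lemma 4, there are a time $s_1$ and a compact set $\mathcal K$ with the following properties. The set $\mathcal K$ is invariant under permutations of the coordinates, and contains $a_j^0$ with probability at least $1-\delta$. Each $a\in\mathcal K$ has a unique largest coordinate $\ell^*$, and the solution of (5) satisfies
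$$
\xi_\ell(s_1)\le-1,\qquad \xi_\ell'(s_1)\le-1\qquad\text{for all }\ell\ne\ell^* .
$$
By compactness, $a_{\ell^*}$ is bounded away from zero on $\mathcal K$.

Call neuron $j$ *good* if the following three conditions hold:

- $a_j^0\in\mathcal K$;
- $\max_k|\zeta_{jk}^0|\le\epsilon_n$;
- in each class, the number of inputs on which it is initially active is within $\epsilon_nn$ of $n/(2K)$.

We let $\epsilon_n\ge n^{-1/4}$ tend to zero so slowly that the last two conditions hold with probability $1-o(1)$. The neurons are independent and $m\to\infty$. With probability tending to one, a fraction at least $1-2\delta$ of them is therefore good.

Fix an input $x_k$. A given neuron is good, has $\ell^*=y_k$ and is initially active on $x_k$ with probability at least $(1-\delta)/(2K)-o(1)\ge2/(5K)$. Since $m\ge3K\ln n$, every input has such a neuron $j(k)$ with probability at least $1-n^{-1/5}$.

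**Second step: the outputs are small.** As $\|\Lambda_k\|\le\sqrt2$, the quantity $Y_j=\|a_j\|+\max_k\zeta_{jk}^+$ satisfies $Y_j(s)\le e^{\sqrt2s}Y_j(0)$. On $[0,s_1]$, this gives
$$
\max_k\|h_\theta(x_k)\|\le e^{3s_1}n^{-1/2}\operatorname{avg}Y_j(0)^2\le n^{-1/4}.
$$
The last inequality holds with probability tending to one, by Markov's inequality. The softmax is 1-Lipschitz, so $\|\Lambda_k-(\mathsf e_{y_k}-\mathbf 1/K)\|\le\epsilon_n$ on $[0,s_1]$.

**Third step: selection of a class.** Fix a good neuron and drop its index. The constants in $O(\cdot)$ depend only on $K$ and $\delta$, and all times are in $[0,s_1]$. Let $X(s)=\int_0^sa$.

While an input $k$ of class $\ell$ is active, we have $\zeta_k'=a_\ell+O(\epsilon_n)$ and $\zeta_k=X_\ell+O(\epsilon_n)$. Hence $\zeta_k^+\le X_\ell^+ +O(\epsilon_n)$ at all times. The coordinate $\Lambda_{k,\ell}$ is at most $1$, and it is negative when $y_k\ne\ell$. Thus (14) gives
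$$
a_\ell'\le X_\ell^+ +O(\epsilon_n).
$$
Suppose that an input of class $\ell$ is deactivated at time $s_0$. Its pre-activation then vanishes with a non-positive left derivative, so $X_\ell(s_0)^+ +a_\ell(s_0)^+=O(\epsilon_n)$. By Grönwall's lemma, $X_\ell^+=O(\epsilon_n)$ on $[s_0,s_1]$.

Whether it is deactivated or not, every initially active input of class $\ell$ therefore satisfies $\zeta_k^+=X_\ell^+ +O(\epsilon_n)$. Inserting this in (14), we see that $X$ solves (5) up to an error $O(\epsilon_n)$. That equation is Lipschitz, so
$$
X=\xi+O(\epsilon_n),\qquad a=\xi'+O(\epsilon_n).
$$
For large $n$, this has three consequences at time $s_1$.

- All inputs outside class $\ell^*$ are inactive, since $X_\ell(s_1)\le-1/2$ for $\ell\neq\ell^*$.
- No input of class $\ell^*$ has been deactivated, since $a_{\ell^*}$ has remained positive and bounded away from zero.
- We have $a_{\ell^*}-a_\ell\ge1/2$ for all $\ell\ne\ell^*$.

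**Fourth step: the pattern is final.** After $s_1$, the inputs outside class $\ell^*$ remain inactive. By (14), $a_{\ell^*}$ is then non-decreasing and the other coordinates are non-increasing. The gap of $1/2$ persists. For every active input $k$, it follows that
$$
\zeta_k'=\sum_{\ell\ne\ell^*}\pi_{k,\ell}\,(a_{\ell^*}-a_\ell)\ge\tfrac12(1-\pi_{k,y_k})>0. \tag{15}
$$
A good neuron thus keeps the firing rate $1/(2K)+O(\epsilon_n)$ forever, whatever the other neurons do.

The density is non-increasing because no pre-activation is ever reactivated. Its limit is within $2\delta+\epsilon_n$ of $1/(2K)$, and $\delta$ was arbitrary.

Finally, we apply (15) to the neurons $j(k)$. As the inputs are orthonormal, for almost every $t\ge m\sqrt n\,s_1$,
$$
-\frac{dL}{dt}=\|\dot\theta\|^2\ge\sum_k\dot z_{j(k)k}^2\ge\frac{\max_k(1-\pi_{k,y_k})^2}{4m^2n^2}\ge\frac{(1-e^{-L})^2}{4m^2n^2}.
$$
Hence the loss tends to zero. ∎
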